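\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{Constant Support Approximate Equilibria:\\ One Simple Player Out of Two Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Babichenko \cite{bab} asked which two-player games have approximate Nash equilibria whose supports do not grow with the number of actions. We answer this question for every class that is closed under deleting and permuting actions and is defined by separate restrictions on the two payoff matrices. The answer is in terms of the fat-shattering dimension of the rows and the columns of a matrix, the real-valued form of the VC dimension.

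1. If the matrix of \emph{one} player has dimension $d$ at a scale proportional to $\eps$, then, whatever the other matrix is, there is an $\eps$-equilibrium with supports of size $((d+2)/\eps)^{O(1/\eps)}$. A class as above in which neither player has bounded dimension requires logarithmic supports.

2. The exponent $1/\eps$ is necessary. For small $\eps$ and $\eps^{-4}\leq d\leq e^{c/\eps}$, where $c>0$ is an absolute constant, the worst-case support size is $d^{\Theta(1/\eps)}$.

3. Fix the number of players, let their payoffs depend on one another arbitrarily along the edges of a directed graph, and bound the dimension of all other dependencies. Constant supports are guaranteed if and only if the graph is acyclic.
\end{abstract}

\section{Introduction}

How many actions does a player need in order to take part in an approximate equilibrium? In two-player games with $m$ actions the answer is of order $\log m$. The upper bound is due to Alth\"ofer \cite{althofer} and to Lipton and Young \cite{ly} for zero-sum games, and to Lipton, Markakis, and Mehta \cite{lmm} in general. The lower bound is due to Alth\"ofer \cite{althofer}; see also Feder et al.\ \cite{fns}. The dependence on the number of players was improved by Babichenko \cite{bab} and then by Babichenko, Barman, and Peretz \cite{bbp}. For two players, a search over small supports takes quasi-polynomial time, and by Rubinstein \cite{rub} this is essentially optimal under the exponential time hypothesis for PPAD.

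The same search takes polynomial time when the supports are of constant size. For this reason Babichenko \cite[Section 5]{bab} asked for a characterization of the two-player games in which constant supports suffice. Several sufficient conditions are known. Lipton et al.\ \cite{lmm} treated games whose payoff matrices have low rank, and Levy \cite{levy} treated semi-algebraic families of games. The closest work to ours is that of Moran and Yehudayoff \cite{my}. They showed that a zero-sum win-lose game whose rows and columns have VC dimension at most $d$ has $\eps$-optimal strategies with support $O(d/\eps^2)$, and they remarked that their ideas also give approximate Nash equilibria with constant support.

The argument behind the last result is to sample from an exact equilibrium. In a general-sum game it needs \emph{both} matrices to have small dimension. If the column player's matrix is arbitrary, then for every small sample of rows she may have an action that is tailored to this very sample. Once she moves to that action, the sampled rows need no longer be best replies. We show that a constant support equilibrium exists nevertheless, and that this is the condition that characterizes constant supports. Our results are as follows.

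1. A bound on the dimension of one payoff matrix guarantees constant supports, with no assumption on the other matrix (Theorem \ref{theo:one}).

2. Suppose that the two matrices range independently over two families, each closed under deleting and permuting rows and columns. Then constant supports suffice if and only if one of the families has bounded dimension at every scale. Otherwise, for small $\eps$, the worst-case support size is $\Theta(\log m)$ (Theorem \ref{theo:char}). No intermediate growth rate occurs.

3. The support size in Theorem \ref{theo:one} is exponential in $1/\eps$, and this cannot be avoided (Theorem \ref{theo:low}). Thus the sampling bound is false when only one matrix is restricted. For small $\eps$ and $\eps^{-4}\leq d\leq e^{c/\eps}$ our bounds match up to the constant in the exponent (Corollary \ref{cor:tight}).

4. For a fixed number of players, if the dependencies of unrestricted dimension are confined to a directed graph, then constant supports are guaranteed exactly when this graph has no directed cycle (Theorem \ref{theo:dag}).

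The positive results rest on two observations. First, an equal mixture of samples of sizes $1,L,L^2,\dots,L^{r-1}$ is distributed almost like an average of $L$ independent copies of itself. So any opponent loses little if she replies to the actual strategy mixed with $L-1$ decoys. Second, a player whose matrix has small dimension cannot exploit what such a reply reveals about his strategy. Averaging over geometrically increasing scales also appears, for a different purpose, in the swap regret algorithms of Dagan et al.\ \cite{ddfg} and of Peng and Rubinstein \cite{pr}, where it likewise produces an exponent of about $1/\eps$.

Section \ref{sec:pre} contains the definitions and the second observation. Sections \ref{sec:one}--\ref{sec:dag} prove the four results in order. Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

All games are finite and all payoffs lie in $[0,1]$. Player $i$ has an action set $A_i$ and a payoff function $u_i$, which is extended multilinearly to mixed strategies. His \emph{regret} at a profile $x$ is $\max_{a}u_i(a,x_{-i})-u_i(x)$, and $x$ is an \emph{$\eps$-equilibrium} if no regret exceeds $\eps$. A two-player game is written $(R,C)$, where $R$ is the matrix of the row player and $C$ is that of the column player.

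A strategy is \emph{$k$-uniform} if its probabilities are multiples of $1/k$. We write $\mu^{[k]}$ for the empirical distribution of $k$ independent draws from $\mu$. When several such terms appear in one expression, they are independent.

A class of games has the \emph{constant support property} if for every $\eps>0$ there is a $k$ such that every game in the class has an $\eps$-equilibrium whose supports are all of size at most $k$.

\begin{remark}\label{rem:pop}
Take an $\eps^2$-equilibrium of an $n$-player game with supports of size at most $s$. Each player puts probability at most $\eps$ on actions that lose more than $\eps$. Delete these actions, renormalize, and round to multiples of $1/k$. Every action that is still used loses at most $\eps+2n(\eps+s/k)$. Hence, for fixed $n$, the constant support property is unchanged if we require $k$-uniform strategies that use only approximate best replies. These are the pure approximate equilibria of the population game of \cite{bab}, in which every player is replaced by $k$ agents.
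\end{remark}

\subsection{Simple matrices}

Let $M:A\times B\to[0,1]$ be a matrix. A set $S$ of rows is \emph{$\gamma$-shattered} if there are thresholds $(t_a)_{a\in S}$ such that for every $T\subseteq S$ some column $b$ satisfies $M(a,b)\geq t_a+\gamma$ for $a\in T$, and $M(a,b)\leq t_a-\gamma$ for $a\in S\setminus T$. Shattered sets of columns are defined symmetrically. The \emph{dimension} $\dim_\gamma(M)$ is the largest size of a $\gamma$-shattered set of rows or of columns. For a $0/1$ matrix and $\gamma\leq 1/2$ it is the larger of the VC dimension and the dual VC dimension.

A family of matrices is \emph{simple} if for every $\gamma>0$ the function $\dim_\gamma$ is bounded on it. Examples are the matrices of bounded rank, the $0/1$ matrices of bounded VC dimension, and the matrices of inner products of vectors of bounded length in Euclidean spaces of any dimension.

For $w\in\mathbb{R}^B$ let $\|w\|_M=\max_a|\sum_bM(a,b)w(b)|$. Let $M^0$ be $M$ with a row of zeros appended. We say that $M$ is \emph{$(L,\delta)$-tame} if for every distribution $y$ on the columns and every distribution $x$ on the rows of $M^0$,
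\begin{align}
\E\,\|y^{[L]}-y\|_M&\leq\delta, \label{eq:T1}\\
\E\max_b|M^0(x^{[L]},b)-M^0(x,b)|&\leq\delta. \label{eq:T2}
\end{align}

\begin{proposition}\label{prop:uc}
There is an absolute constant $c_0>0$ such that, for $\delta\in(0,1)$, a matrix $M$ is $(L,\delta)$-tame whenever
\[
L\geq\frac{\dim_{c_0\delta}(M)+\ln(2/\delta)}{c_0\delta^2}.
\]
\end{proposition}

This is the uniform convergence theorem of Alon et al.\ \cite{abch}, in the sharp form of Colomboni et al.\ \cite[Theorem 1]{cep}, applied with accuracy and failure probability $\delta/2$. The zero row does no harm, because it belongs to no shattered set of rows.

\subsection{Hiding among decoys}

Given $L$ and $\delta$, we call a random mixed strategy $Y\in\Delta(B)$ \emph{$\eta$-steady} if $\E\|Y-\E Y\|_M\leq\eta$ for every $(L,\delta)$-tame matrix $M$ with column set $B$. A steady strategy may vary greatly, but a player with a tame matrix hardly notices.

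\begin{lemma}\label{lem:hide}
Let $\omega_1,\dots,\omega_L$ be i.i.d.\ random variables with finitely many values. Let $J\in B$ be a random variable such that the law of $(\omega_l,J)$ does not depend on $l$. Then $\law(J\mid\omega_1)$ is $2\delta$-steady.
\end{lemma}

\begin{proof}
Write $Y(\omega)=\law(J\mid\omega_1=\omega)$ and $\bar y=\law(J)$. Let $a(\omega)$ be a row that maximizes $M^0(a,Y(\omega)-\bar y)$, and let $x$ be the law of $a(\omega_1)$. The rows $a(\omega_l)$ are independent draws from $x$. Therefore, by \eqref{eq:T2},
\begin{align*}
\E\max_aM^0(a,Y(\omega_1)-\bar y)&=\E\big[M^0(a(\omega_1),J)-M^0(x,J)\big]\\
&=\E\Big[\frac1L\sum_{l=1}^LM^0(a(\omega_l),J)-M^0(x,J)\Big]\leq\delta.
\end{align*}
In the same way, the expected minimum is at least $-\delta$. Thanks to the zero row, the maximum is nonnegative and the minimum is nonpositive. So their difference is at least $\|Y(\omega_1)-\bar y\|_M$.
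\end{proof}

\section{Games with One Simple Player}\label{sec:one}

Put $c_1=c_0/12$.

\begin{theorem}\label{theo:one}
Let $\eps\in(0,1)$ and let $R$ be a matrix with $\dim_{c_1\eps}(R)\leq d$. For every matrix $C$, the game $(R,C)$ has a $k$-uniform $\eps$-equilibrium with
\[
k\leq\Big(\frac{d+2}{\eps}\Big)^{O(1/\eps)}.
\]
More precisely, if $R$ is $(L,\eps/12)$-tame and $r=\lceil2/\eps\rceil$, then one can take $k=rL^{r-1}$.
\end{theorem}

\begin{corollary}
If one of the two players has a $0/1$ payoff matrix whose rows and columns have VC dimension at most $d$, then there is an $\eps$-equilibrium with supports of size $((d+2)/\eps)^{O(1/\eps)}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{theo:one}]
By Proposition \ref{prop:uc} it suffices to prove the second statement. Let $\delta=\eps/12$ and $v(x)=\max_bC(x,b)$.

For a distribution $\mu$ on the rows, let $X_1,\dots,X_L$ be independent copies of
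\[
\frac1r\big(\mu^{[1]}+\mu^{[L]}+\dots+\mu^{[L^{r-1}]}\big).
\]
Let $\bar X$ be their average, and let $J$ be the first column that is a best reply to $\bar X$. The law $g(\mu)$ of $J$ is a polynomial in $\mu$. By Kakutani's theorem there is a $\mu$ that is a best reply of the row player to $g(\mu)$. Fix this $\mu$, and put $Y=\law(J\mid X_1)$. Given $X_1$, let $y$ be the empirical distribution of $L$ independent draws from $Y$. The random profile $(X_1,y)$ is $rL^{r-1}$-uniform. We bound its two expected regrets.

\emph{The column player.} The average $\bar X$ is distributed as
\[
\frac1r\big(\mu^{[L]}+\mu^{[L^2]}+\dots+\mu^{[L^r]}\big).
\]
So the laws of $X_1$ and $\bar X$ have a coupling in which $r-1$ of the $r$ terms coincide. It follows that $\E v(X_1)\leq\E v(\bar X)+1/r$. On the other hand, by the symmetry between the copies,
\[
\E C(X_1,y)=\E C(X_1,J)=\E C(\bar X,J)=\E v(\bar X).
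\]
Hence her expected regret is at most $1/r$.

\emph{The row player.} The strategy $X_1$ uses only rows in $\supp\mu$, and these are best replies to $g(\mu)$. So his regret is at most $2\|y-g(\mu)\|_R$. Lemma \ref{lem:hide}, with $\omega_l=X_l$, gives $\E\|Y-g(\mu)\|_R\leq2\delta$, and \eqref{eq:T1} gives $\E\|y-Y\|_R\leq\delta$. Hence his expected regret is at most $6\delta$.

The sum of the regrets has expectation at most $1/r+6\delta\leq\eps$. Regrets are nonnegative, so some realization is an $\eps$-equilibrium.
\end{proof}

\section{Classes with Constant Supports}\label{sec:char}

A family of matrices is \emph{hereditary} if it is closed under deleting and permuting rows and columns. For families $\mathcal R$ and $\mathcal C$, let $\mathcal R\times\mathcal C$ be the class of games $(R,C)$ in which $R\in\mathcal R$ and $C\in\mathcal C$ have the same shape.

\begin{theorem}\label{theo:char}
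Let $\mathcal R$ and $\mathcal C$ be hereditary. The class $\mathcal R\times\mathcal C$ has the constant support property if and only if $\mathcal R$ or $\mathcal C$ is simple. If neither is simple, then there is an $\eps_0>0$ such that for every $k$ the class contains a game with at most $4^k$ actions per player in which every $\eps_0$-equilibrium uses more than $k$ rows.
\end{theorem}

Together with the upper bound of \cite{lmm}, this gives a gap.

\begin{corollary}
Let $\mathcal R$ and $\mathcal C$ be hereditary. Let $k(\eps,m)$ be the support size that is needed, in the worst case, for an $\eps$-equilibrium of a game in $\mathcal R\times\mathcal C$ with at most $m$ actions per player. Either $k(\eps,m)=O(1)$ for every fixed $\eps>0$, or $k(\eps,m)=\Theta(\log m)$ for every fixed small enough $\eps>0$.
\end{corollary}

The proof shows that a hide-and-seek game of the kind used in \cite{althofer,fns} is the only obstruction. To find this game in the class, we make the entries of a shattered submatrix almost two-valued. The counting follows Alon et al.\ \cite{abch}.

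\begin{lemma}\label{lem:clean}
If a hereditary family is not simple, then there are $\beta<\alpha$ with the following property. For every $0/1$ matrix $H$ and every $\eta>0$, the family contains a matrix that is entrywise within $\eta$ of $\beta+(\alpha-\beta)H$.
\end{lemma}

\begin{proof}
The statement is invariant under transposition, so assume that arbitrarily large sets of rows are $\gamma$-shattered. Fix an integer $b\geq1/\gamma$. Cut $[0,1]$ into $b$ equal intervals and round every entry to the midpoint of its interval. A shattered set of $D$ rows gives $2^D$ rounded columns of length $D$. They form a \emph{separated} set: any two differ by at least $\gamma$ in some coordinate.

A \emph{cube} of a set $F$ of such vectors consists of a set $I$ of coordinates and, for each $t\in I$, a pair of values that differ by at least $\gamma$, such that all $2^{|I|}$ combinations of these values occur in $F$. We allow $I=\emptyset$. We claim that a separated set with $|F|\geq(3Db^2)^j$ has at least $2^j$ cubes.

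This is clear for $j=0$. For $j\geq1$, form at least $|F|/3$ disjoint pairs of vectors. At least $(3Db^2)^{j-1}$ of these pairs are separated in the same coordinate $t$ by the same two values. Let $F_0$ and $F_1$ consist of their lower and their higher members. A cube of $F_0$ or of $F_1$ is a cube of $F$ that does not use $t$. A cube of both gives one more cube of $F$, which does use $t$. So $F$ has at least as many cubes as $F_0$ and $F_1$ have together, and the claim follows by induction.

We obtain at least $2^{\lfloor D/\log_2(3Db^2)\rfloor}$ cubes, of which at most $(Db^2+1)^s$ have $|I|\leq s$. Letting $D$ grow gives arbitrarily large cubes. There are finitely many pairs of values, so for some pair with $\alpha_b\geq\beta_b+\gamma$ there are arbitrarily large cubes that use this pair in every coordinate. These cubes contain every two-valued pattern with distinct columns. Every $H$ is a submatrix of such a pattern, as one sees by stacking it on an identity matrix. Finally, let $(\alpha,\beta)$ be a limit point of $(\alpha_b,\beta_b)$ as $b\to\infty$.
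\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:char}]
If one family is simple, apply Theorem \ref{theo:one}, after exchanging the players if necessary.

Otherwise Lemma \ref{lem:clean} gives values $\beta<\alpha$ for $\mathcal R$ and $\beta'<\alpha'$ for $\mathcal C$. Let $\eps_0=\min\{\alpha-\beta,\alpha'-\beta'\}/16$. Consider the game in which the row player picks $t\in\{1,\dots,2k\}$ and the column player picks a subset $S$ of size $k$. The payoffs are $(\beta,\alpha')$ if $t\in S$, and $(\alpha,\beta')$ otherwise. The class contains a game that is entrywise within $\eps_0$ of this one, and its $\eps_0$-equilibria are $3\eps_0$-equilibria of this one.

Suppose that such an equilibrium uses at most $k$ rows, and let $\pi$ be the probability that $t\notin S$. The column player can cover all the rows in use, so $\pi\leq3/16$. The row player can play uniformly, so $\pi\geq1/2-3/16$. This is a contradiction.
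\end{proof}

\section{A Lower Bound}\label{sec:low}

\begin{theorem}\label{theo:low}
There are absolute constants $c>0$ and $D_0$ such that the following holds for all $D\geq D_0$ and $0<\eps\leq c/\ln D$. There is a game $(R,C)$ with $\dim_\gamma(R)\leq D/\gamma^2$ for every $\gamma>0$, in which every $\eps$-equilibrium uses more than $D^{c/\eps}$ rows.
\end{theorem}

With $D=D_0$ we get a single simple family that requires supports of size $2^{\Omega(1/\eps)}$. If $C$ obeyed the same bound as $R$, sampling would give supports of size polynomial in $1/\eps$. With $D=d^{1/4}$ we get the tightness of Theorem \ref{theo:one}.

\begin{corollary}\label{cor:tight}
For all small enough $\eps$ and all $\eps^{-4}\leq d\leq e^{c/\eps}$, the worst-case support size of an $\eps$-equilibrium among games with $\dim_{c_1\eps}(R)\leq d$ is $d^{\Theta(1/\eps)}$.
\end{corollary}

In the construction, a pure action of the row player is a distribution on the vertices of a tournament. It carries a tag, which is a vertex that beats all its heavy vertices. The column player is paid for predicting the tag, and the row player is paid for agreeing with her prediction. An equilibrium with few rows would then produce a set of vertices most of which beat most of the others.

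\begin{proof}[Proof of Theorem \ref{theo:low}]
Let $\ell=1+\ln D$ and $K=\lfloor D^{c/\eps}\rfloor$. For small enough $c$ and large enough $D_0$,
\begin{equation}\label{eq:par}
\ell\geq10^4,\qquad 2\eps(\ln K+2\ell)\leq\frac{\ell}{1000},\qquad 2\eps+2\sqrt{\eps\ell}\leq10^{-4}.
\end{equation}

\emph{The row player's payoff.} For $s,t\geq0$ define
\[
h(s,t)=\int_0^D\min\{s,\lambda t\}\,\frac{d\lambda}{\lambda}.
\]
Thus $h(s,t)=s(\ell-\ln(s/t))$ if $0<s\leq Dt$, and $h(s,t)=Dt$ if $s>Dt$. The function $h$ is continuous, nondecreasing, concave, and homogeneous of degree one, and it is differentiable in $s>0$. From $\ln z\leq z-1$ we get
\begin{equation}\label{eq:h}
s\big(\ell-\ln(s/t)\big)\leq h(s,t)\leq\min\{Dt,\ \ell s+t\},
\end{equation}
where the left inequality is for $s,t>0$.

By Erd\H{o}s \cite{erdos} there is a finite tournament $V$ in which, for every set of at most $100K$ vertices, some vertex beats all of them. Let $\mathcal P=\Delta(V)$ and $\mathcal Q=\{q\in\mathbb{R}_{\geq0}^V:\sum_vq(v)\leq1\}$. For $p\in\mathcal P$ and $q\in\mathcal Q$ put
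\[
R(p,q)=\frac1\ell\sum_{v\in V}h(p(v),q(v)).
\]
By concavity and homogeneity, $0\leq R\leq h(1,1)/\ell=1$.

We have $R(p,q)=\langle\phi_p,\psi_q\rangle$ in $L^2(V\times\mathbb{R}_+)$, where
\[
\phi_p(v,z)=\mathbf 1[z<p(v)],\qquad\psi_q(v,z)=\frac1\ell\int_0^D\mathbf 1[z<\lambda q(v)]\,\frac{d\lambda}{\lambda}.
\]
Here $\|\phi_p\|=1$ and $\|\psi_q\|\leq\ell^{-1}\int_0^D\lambda^{-1/2}d\lambda\leq\sqrt D$. If $p_1,\dots,p_j$ are $\gamma$-shattered with thresholds $t_i$, then for every choice of signs $\sigma_i$ some $q$ satisfies $\sum_i\sigma_i(R(p_i,q)-t_i)\geq j\gamma$. Averaging over the signs gives
\[
j\gamma\leq\sqrt D\;\E\Big\|\sum_i\sigma_i\phi_{p_i}\Big\|\leq\sqrt{Dj}.
\]
The same computation applies to columns. So $\dim_\gamma(R)\leq D/\gamma^2$.

\emph{The column player's payoff.} Let $H(p)=\{v:p(v)\geq1/(100K)\}$, and choose a \emph{tag} $\tau(p)\in V$ that beats every vertex of $H(p)$. With $\zeta=1/(KD)$, define
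\[
C(p,q)=1+\frac{\ln\max\{q(\tau(p)),\zeta\}-\frac{\ell}{100}R(p,q)}{\ln K+2\ell}\in[0,1].
\]
The functions $R(\cdot,q)$ are uniformly equicontinuous, and so are the functions $C(p,\cdot)$. We take as action sets finite nets of $\mathcal P$ and $\mathcal Q$ that are so fine that, in any $\eps$-equilibrium, no deviation to a point of $\mathcal P$ or $\mathcal Q$ gains more than $2\eps$.

Suppose that $(x,y)$ is an $\eps$-equilibrium with $|\supp x|\leq K$. Let $\xi$ be the law of $\tau(p)$ for $p\sim x$, and let $\bar p=\sum_px(p)p$. Both are points of $\mathcal P$, and we use them as pure deviations. Put
\[
\Lambda(q)=\sum_{v\in\supp\xi}\xi(v)\ln\frac{\xi(v)}{\max\{q(v),\zeta\}}.
\]
By Jensen's inequality $\Lambda(q)\geq-\ln(1+K\zeta)\geq-1$. Against $x$, the column player minimizes the \emph{cost} $\Lambda(q)+\frac{\ell}{100}R(x,q)$. By \eqref{eq:par}, she cannot lower her expected cost by more than $\ell/1000$.

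\emph{Step 1: the row player's payoff is high.} The cost of $q=\xi$ is at most $\ell/100$, so $\E_{q\sim y}\Lambda(q)\leq0.011\ell$. By \eqref{eq:h}, $h(s,t)\geq h(s,\max\{t,\zeta\})-D\zeta$. Summing over $\supp\xi$ and using \eqref{eq:h} again gives $\ell R(\xi,q)\geq\ell-\Lambda(q)-1$. Hence
\begin{equation}\label{eq:high}
\rho:=\max_{p\in\mathcal P}R(p,y)\geq0.988,\qquad R(x,y)\geq\rho-2\eps\geq0.98.
\end{equation}

\emph{Step 2: almost all the rows in use are close to $\bar p$.} For $p\in\supp x$ let
\[
\Gamma(p,q)=\sum_{v\in\supp\bar p}\Big[h(\bar p(v),q(v))+\partial_1h(\bar p(v),q(v))\big(p(v)-\bar p(v)\big)-h(p(v),q(v))\Big].
\]
Every term is nonnegative, by concavity. The linear terms vanish on average over $p\sim x$, so
\[
\E_{p\sim x,\,q\sim y}\,\Gamma(p,q)=\ell\big(R(\bar p,y)-R(x,y)\big)\leq2\eps\ell.
\]
We bound the total variation distance $\mathrm{TV}(p,\bar p)=\sum_v(p(v)-\bar p(v))_+$ in two parts. If $\bar p(v)<p(v)\leq Dq(v)$, then the term of $v$ in $\Gamma$ is at least $(p(v)-\bar p(v))^2/(2p(v))$, because $\partial_1^2h(s,t)=-1/s$ for $s<Dt$. By the Cauchy--Schwarz inequality, these vertices contribute at most $\sqrt{2\Gamma(p,q)}$. Next, let $\kappa$ be the $p$-mass of the vertices with $p(v)>Dq(v)$. By \eqref{eq:h}, $\ell R(p,q)\leq\ell(1-\kappa)+2$, so $\kappa\leq1-R(p,q)+2/\ell$. We add the two parts and average over $q\sim y$. By \eqref{eq:high},
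\begin{equation}\label{eq:tv}
\mathrm{TV}(p,\bar p)\leq0.02+e(p),\quad\text{where }e(p)=\rho-R(p,y)+\E_{q\sim y}\sqrt{2\Gamma(p,q)}.
\end{equation}
Moreover $e(p)\geq0$ and $\E_{p\sim x}e(p)\leq2\eps+2\sqrt{\eps\ell}\leq10^{-4}$.

\emph{Step 3: the tags miss half of $\bar p$.} Let $W=\{v:\xi(v)>\bar p(v)/1000\}$ and $w=\bar p(W)$. Since $|W|\leq K$, we have $p(W\setminus H(p))\leq0.01$. So \eqref{eq:tv} gives
\[
\bar p(W\cap H(p))\geq w-0.03-e(p).
\]
Give a row $p$ with $\tau(p)\in W$ the weight $x'(p)=x(p)\bar p(\tau(p))/\xi(\tau(p))$, and give the other rows weight zero. Then $x'\leq1000x$, and the rows with tag $v\in W$ have total weight $\bar p(v)$. Therefore
\[
w(w-0.03)-0.1\leq\sum_px'(p)\,\bar p(W\cap H(p))\leq\sum_{\substack{v,v'\in W\\ v\text{ beats }v'}}\bar p(v)\bar p(v')\leq\frac{w^2}{2}.
\]
This forces $w<1/2$.

\emph{Step 4: the column player deviates.} Let $q'$ equal $\xi$ on $W$ and $\xi/D$ elsewhere. Then $\Lambda(q')\leq\xi(V\setminus W)\ln D\leq\ell/1000$. By \eqref{eq:h}, $R(p,q')\leq p(W)+1/\ell$ for every $p$, so $R(x,q')\leq0.51$. The cost of $q'$ is thus at most $0.0061\ell$. By \eqref{eq:high}, the expected cost of $y$ is at least $0.0098\ell-1$. The difference exceeds $\ell/1000$, which is a contradiction.
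\end{proof}

\section{Games with More Players}\label{sec:dag}

In an $n$-player game, for $i\neq j$ let $U_{ij}$ be the matrix with rows $a_{-j}$, columns $a_j$, and entries $u_i(a)$. It describes how the payoff of $i$ depends on the action of $j$. Fix a loopless directed graph $G$ on the players and a function $d:(0,1)\to\{1,2,\dots\}$. Let $\mathcal G(G,d)$ be the class of games in which $\dim_\gamma(U_{ij})\leq d(\gamma)$ for every $\gamma$ and all $i\neq j$ such that $j\to i$ is \emph{not} an edge of $G$.

If $u_i$ does not depend on $a_j$, then $\dim_\gamma(U_{ij})\leq1$. So the class contains the graphical games \cite{kls} on $G$. It also contains games in which every player affects every other player.

\begin{theorem}\label{theo:dag}
For every $n$, $G$, and $d$, the class $\mathcal G(G,d)$ has the constant support property if and only if $G$ has no directed cycle.
\end{theorem}

The graph with two vertices and one edge is the case of Section \ref{sec:one}. By Remark \ref{rem:pop}, the theorem has an algorithmic consequence.

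\begin{corollary}
Fix $n$, $d$, $\eps$, and an acyclic $G$. Exhaustive search over $k$-uniform profiles, for $k=1,2,\dots$, finds an $\eps$-equilibrium of every game in $\mathcal G(G,d)$ in polynomial time.\footnote{For two players a polynomial-time algorithm is easy to obtain without our results: guess a sample from the column player's equilibrium strategy, and find the row player's strategy by linear programming. See Barman \cite{barman} for related uses of guessing followed by convex programming.}
\end{corollary}

The new difficulty is that a player who replies to a disguised strategy must herself be sampled many times, in order to be disguised from later players. Many replies, each computed with fresh decoys, could together reveal the original strategy. We therefore take all the decoys from one common pool. The next subsection shows that this preserves steadiness, and the one after it adds the players one at a time.

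\subsection{A common pool of decoys}

Fix $L$ and $\delta$. Consider $P$ \emph{types}, where type $\theta$ has a distribution $\mu_\theta$ on a finite set. All samples below are independent. The first lemma uses Hoeffding's representation of a U-statistic \cite{hoeffding}.

\begin{lemma}\label{lem:u}
Let $\psi$ map $e_\theta$ samples of each type $\theta$ to $\Delta(B)$. Draw $Le_\theta$ samples of each type. Let $Y$ be the average of $\psi$ over all ways of filling its arguments with samples that have distinct indices. Then $Y$ is $\delta$-steady.
\end{lemma}

\begin{proof}
Permute the samples of each type at random and cut them into $L$ equal blocks. Draw $J_l$ from the value of $\psi$ at the $l$-th blocks. Then $J_1,\dots,J_L$ are i.i.d.\ with law $\E Y$, and $Y$ is the conditional expectation of their empirical distribution given the samples. Apply \eqref{eq:T1} and Jensen's inequality.
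\end{proof}

Fix $q\geq1$. For each $t$ choose $N(t)$ so that $q$ independent uniformly random $N(t)$-subsets of a set of size $LqN(t)$ have at least $L^2t$ common elements with probability at least $1-\delta/P$. Such a choice exists by Chebyshev's inequality: the number of common elements has mean $N(t)(Lq)^{1-q}$, and its variance is at most its mean because the membership events are negatively correlated.

Given positive integers $t_\theta$, draw for each type a \emph{core} of $Lt_\theta$ samples and a \emph{pool} of $LqN(t_\theta)$ further samples. Denote all these samples by $\omega$. A \emph{probe} is the value of a uniformly random sample in the core. A \emph{mask} is the empirical distribution of the whole core together with a uniformly random $N(t_\theta)$-subset of the pool. A \emph{view} consists of $t_\theta$ probes and $q$ masks of each type $\theta$, with all the choices of indices made independently.

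\begin{lemma}\label{lem:pool}
If $\varphi\in\Delta(B)$ is a function of the view, then $\E[\varphi\mid\omega]$ is $5\delta$-steady.
\end{lemma}

\begin{proof}
Fix a tame matrix $M$. Let $Z$ denote the cores, $\pi$ the indices of the probes, and $\sigma$ the index sets of the masks. Let $T$ consist of $\pi$ and the values of the probes.

First condition on $Z$. A view uses at most $qN(t_\theta)$ samples from the pool of type $\theta$, and the law of their indices is invariant under permutations. So $\E[\varphi\mid\omega]$ is an average over the pools of the form in Lemma \ref{lem:u}. The function $\psi$ substitutes its arguments for the distinct pool samples that are used, and averages $\varphi$ over $\pi$ and $\sigma$. Thus
\begin{equation}\label{eq:s1}
\E\big\|\E[\varphi\mid\omega]-\E[\varphi\mid Z]\big\|_M\leq\delta.
\end{equation}

Next condition on $T$ and $\sigma$. With probability at least $1-\delta$, the masks of each type $\theta$ have at least $L^2t_\theta$ pool indices in common. In that case let $\omega_1$ list the core samples, of all types, that were not probed. Let $\omega_2,\dots,\omega_L$ be disjoint lists of the same shape, taken from the common pool indices. These lists are conditionally i.i.d., and exchanging two of them does not change the view. Lemma \ref{lem:hide} applies, with $J$ drawn from $\varphi$. In the remaining case we bound the distance by $1$. Altogether,
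\[
\E\big\|\E[\varphi\mid Z,\pi,\sigma]-\E[\varphi\mid T,\sigma]\big\|_M\leq3\delta.
\]
The variables $Z$, $\pi$, and $\sigma$ are independent. Averaging over $\sigma$ and $\pi$ inside the norm gives
\begin{equation}\label{eq:s2}
\E\big\|\E[\varphi\mid Z]-Y\big\|_M\leq3\delta,\quad\text{where }Y=\E\big[\E[\varphi\mid T]\bigm|Z\big].
\end{equation}

Finally, $\E[\varphi\mid T]$ depends only on the values of the probes and on which of their indices coincide. So $Y$ is an average over the cores of the form in Lemma \ref{lem:u}, with $e_\theta=t_\theta$. Hence $\E\|Y-\E\varphi\|_M\leq\delta$. Add this to \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\subsection{Adding the players one at a time}

A \emph{chain} with $p$ \emph{sources} and $h$ \emph{followers} consists of finite sets $B_1,\dots,B_p$ and $A_1,\dots,A_h$, and payoffs
\[
f_i:B_1\times\dots\times B_p\times A_1\times\dots\times A_i\to[0,1],\qquad i=1,\dots,h.
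\]
The sources have no payoffs. In the induction they stand for the players who have already been treated.

\begin{lemma}\label{lem:chain}
For all $p\geq1$, $h\geq0$, and $\eta\in(0,1)$ there is a $\delta_0>0$ such that for all $0<\delta\leq\delta_0$ and all $L$ there are a function $Q:\mathbb N\to\mathbb N$ and an integer $K$ with the following property.

For every chain and all positive integers $k_1,\dots,k_p$ there is a randomized rule that receives $Q(k_j)$ elements of each $B_j$ and returns strategies $x_j\in\Delta(B_j)$ and $y_i\in\Delta(A_i)$. Each $x_j$ is supported on the inputs from $B_j$, and $|\supp y_i|\leq K$. The outputs lie in a finite set that does not depend on the payoffs, and their probabilities depend continuously on the payoffs. Whenever the inputs are independent samples from distributions $\mu_1,\dots,\mu_p$:

(a) $\E F(x)\leq\E F(\mu_1^{[k_1]},\dots,\mu_p^{[k_p]})+\eta$ for every function $F$ with values in $[0,1]$ that is convex in each argument;

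(b) $\E\big[\max_af_i(x,y_{<i},a)-f_i(x,y_{\leq i})\big]\leq\eta$ for every $i$;

(c) every $y_i$ is $\eta$-steady.
\end{lemma}

It is essential that the number of inputs from source $j$ depends on $k_j$ but not on the other $k_{j'}$. This is what allows the sample sizes below to be chosen one after another.

\begin{proof}
We use induction on $h$, for all $p$ and $\eta$ at once. For $h=0$ take $Q(k)=k$ and return the empirical distributions.

\emph{Parameters.} Let $h\geq1$. Put $r=\lceil2p/\eta\rceil$, $P=pr$, and $\eta'=\eta/8$. The induction hypothesis for $P+1$ sources, $h-1$ followers, and accuracy $\eta'$ gives $\delta_0'$. Let $\delta_0=\min\{\delta_0',\eta/20\}$. Given $\delta\leq\delta_0$ and $L$, the hypothesis gives $Q'$ and $K'$. Put $q=Q'(L)$ and $K=\max\{K',q\}$. This fixes the function $N$ of the previous subsection. Define
\[
t(k)=\max\{Q'(k),\lceil Pk^2/\eta'\rceil\},\qquad k^+=Lt(k)+N(t(k)).
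\]
Let $k_{j,1}=k_j$ and $k_{j,s+1}=k_{j,s}^+$. The types are the pairs $\theta=(j,s)$ with $j\leq p$ and $s\leq r$, and we set $\mu_\theta=\mu_j$ and $t_\theta=t(k_\theta)$. A mask of type $(j,s)$ then consists of exactly $k_{j,s+1}$ samples. Let $Q(k_j)$ be the total size of the cores and pools of the types $(j,1),\dots,(j,r)$.

For a function $F$ of $p$ source strategies, and possibly of other arguments, let $\hat F$ be the function of $P$ source strategies that is obtained by substituting $x_j=\frac1r\sum_sx_{j,s}$. This operation preserves multilinearity, and it preserves convexity in each argument.

\emph{The rule.} Arrange the inputs $\omega$ into cores and pools, and draw a view. For $b=1,\dots,q$, let $\bar x^b_j$ be the average over $s$ of the $b$-th masks of the types $(j,s)$. Draw $J_b\in A_1$, with independent randomness for each $b$, with probabilities proportional to $\exp(|A_1|f_1(\bar x^b,a)/\eta')$. This logit reply has regret at most $\eta'$ against $\bar x^b$.

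Now consider the chain whose sources are the $P$ types and the set $A_1$, and whose followers have the payoffs $\hat f_2,\dots,\hat f_h$. Run the rule that the induction hypothesis gives for it, with the parameter $k_\theta$ for type $\theta$ and the parameter $L$ for $A_1$. Its inputs are the first $Q'(k_\theta)$ probes of each type and $J_1,\dots,J_q$. It returns strategies $x_\theta$ and $y_1$ for its sources, and $y_2,\dots,y_h$ for its followers. We return $x_j=\frac1r\sum_sx_{j,s}$ and $y_1,\dots,y_h$. The claims about supports, finiteness, and continuity follow at once from the hypothesis.

Let $\mu'_\theta$ be the empirical distribution of the core of type $\theta$, and let $\nu=\law(J_1\mid\omega)$. Given $\omega$, the inputs of the inner rule are independent samples from the $\mu'_\theta$ and from $\nu$. So the inner rule satisfies (a)--(c) conditionally on $\omega$, with accuracy $\eta'$.

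\emph{Proof of (a).} The probability that two of $k_\theta$ probes have the same index, for some type $\theta$, is at most $\sum_\theta k_\theta^2/t_\theta\leq\eta'$. Conditionally on distinct indices, the probes are independent samples from the $\mu_\theta$. With the inner property (a), this gives
\begin{equation}\label{eq:conv}
\E F(x)\leq\E\hat F\big(((\mu'_\theta)^{[k_\theta]})_\theta\big)+\eta'\leq\E\hat F\big((\mu_\theta^{[k_\theta]})_\theta\big)+2\eta'.
\end{equation}
Since $k_{j,s}\geq k_j$, the strategy $\frac1r\sum_s\mu_j^{[k_{j,s}]}$ is a conditional expectation of a copy of $\mu_j^{[k_j]}$: choose $s$ at random, and then choose $k_j$ of its samples at random without replacement. Jensen's inequality, applied to one source at a time, gives (a).

\emph{Proof of (b).} For $i\geq2$ this is the inner property (b). For $i=1$ let $v(x)=\max_af_1(x,a)$. The strategies $\bar x^1_j$ are independent and are distributed as $\frac1r\sum_{s=2}^{r+1}\mu_j^{[k_{j,s}]}$. The right side of \eqref{eq:conv} involves the same sums over $s=1,\dots,r$. Coupling the common terms, as in Section \ref{sec:one}, we get
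\[
\E v(x)\leq\E v(\bar x^1)+p/r+2\eta'.
\]
Now condition on the first mask of every type. The $\mu'_\theta$ are then independent of one another and of $J_1$. By exchangeability, the conditional mean of $\mu'_\theta$ is the mask of type $\theta$. The inner property (a), applied to the multilinear function $1-\hat f_1$, therefore gives
\[
\E f_1(x,y_1)+\eta'\geq\E\hat f_1(\mu',\nu)=\E\hat f_1(\mu',J_1)=\E f_1(\bar x^1,J_1)\geq\E v(\bar x^1)-\eta'.
\]
The expected regret is thus at most $p/r+4\eta'\leq\eta$.

\emph{Proof of (c).} Fix a tame matrix $M$. For $i\geq2$ the inner property (c) gives $\E\|y_i-\E[y_i\mid\omega]\|_M\leq\eta'$. The rule uses $\omega$ only through the view, so $\E[y_i\mid\omega]$ is $5\delta$-steady by Lemma \ref{lem:pool}. This suffices, since $\eta'+5\delta\leq\eta$.

For $i=1$, apply the inner property (a) to the convex function $y_1\mapsto\|y_1-\nu\|_M$. By \eqref{eq:T1} we get $\E\|y_1-\nu\|_M\leq\delta+\eta'$. By Lemma \ref{lem:pool}, $\nu$ is $5\delta$-steady. Hence
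\[
\E\|y_1-\E y_1\|_M\leq2\,\E\|y_1-\E\nu\|_M\leq12\delta+2\eta'\leq\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:dag}]
Suppose that $G$ is acyclic, and number the players so that every edge $j\to i$ has $j<i$. Apply Lemma \ref{lem:chain} with $p=1$, $h=n$, $\eta=\eps/n^2$, and $\delta=\delta_0$. By Proposition \ref{prop:uc} there is an $L$, which depends only on $\delta$ and $d$, such that all the matrices $U_{ij}$ with $j>i$ are $(L,\delta)$-tame. The resulting $K$ depends only on $n$, $\eps$, and $d$.

For a mixed profile $z$, consider the chain whose source has a single element and whose payoffs are $f_i(a_{\leq i})=u_i(a_{\leq i},z_{>i})$. Let $y$ be the random profile that the rule returns for $k_1=1$. The map $z\mapsto\E y$ is continuous, so by Brouwer's theorem we can choose $z$ with $\E y=z$. Replacing one strategy at a time, we see that for all $a_{\leq i}$,
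\[
|u_i(a_{\leq i},y_{>i})-u_i(a_{\leq i},z_{>i})|\leq\sum_{j>i}\|y_j-z_j\|_{U_{ij}}.
\]
By (b) and (c), the expected regret of player $i$ at $y$ is at most $\eta+2(n-i)\eta$. These bounds sum to $n^2\eta=\eps$. So some realization of $y$ is an $\eps$-equilibrium, and its supports have size at most $K$.

Conversely, suppose that $G$ has a cycle $1\to2\to\dots\to g\to1$, and fix $k$. Player $i\leq g$ picks a nonempty set $a_i\subseteq\{1,\dots,k^g+1\}$ with at most $k^{i-1}$ elements. For $2\leq i\leq g$, player $i$ gets $1$ if $a_{i-1}\subseteq a_i$. Player $1$ gets $1$ if $a_1\not\subseteq a_g$. All other payoffs are $0$, and the remaining players have one action each. This game belongs to $\mathcal G(G,d)$.

Assume that all supports have size at most $k$. Then each of the first $g$ players can secure the payoff $1$. Player $i\geq2$ takes the union of the sets that player $i-1$ uses, and player $1$ takes a point outside all the sets that player $g$ uses. But at every pure profile one of these $g$ players gets $0$. So some player has regret at least $1/g$, whatever $k$ is.
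\end{proof}

\section{Discussion}\label{sec:disc}

The sampling method looks for a sparse profile that no player can distinguish from a given equilibrium. The profiles in this paper may be easy for some players to distinguish from their mean. What we use instead is that these players have approximate best replies that reveal little to the players before them. In the classes that we consider, large supports are forced only when the ability to distinguish runs around a cycle.

Theorem \ref{theo:char} answers the question of \cite{bab} for classes that restrict each player's payoffs separately. It does not cover restrictions that tie the two matrices together. For such classes a simple player is still sufficient, but it is not necessary, since games with $R=C$ have pure equilibria.

Nor is hide-and-seek the only obstruction in such classes. Anbalagan et al.\ \cite[Theorem 4.4]{anb} construct, for all $g\geq3$ and $k$, a finite digraph with no directed cycle shorter than $g$ in which every $k$ vertices have a common in-neighbor. Let each player pick a vertex, and receive $1$ if it has an arc to the other player's vertex and $0$ otherwise. The payoffs sum to at most $1$, so for $\eps<1/2$ no $\eps$-equilibrium has both supports of size at most $k$. Yet every subgame with fewer than $g$ actions in total has a pure equilibrium, because a sequence of improving moves traces a directed walk backwards and must stop. A characterization of all classes would therefore have to account for obstructions that no small subgame reveals.

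Two quantitative questions also remain. The support bound in Theorem \ref{theo:dag} grows very quickly with $n$, and we have not tried to optimize it. And the lower bound of Corollary \ref{cor:tight} stops at $d=e^{c/\eps}$.

\medskip
\noindent\textbf{Open problem:} Fix $\eps$ and let $d$ tend to infinity. Is the worst-case support size in Theorem \ref{theo:one} still $d^{\Theta(1/\eps)}$, or is it at most $f(\eps)\,d^{O(1)}$ for some function $f$?

\begin{thebibliography}{99}

\bibitem{abch} Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997) ``Scale-Sensitive Dimensions, Uniform Convergence, and Learnability,'' \emph{Journal of the ACM} 44, 615--631.

\bibitem{althofer} Alth\"ofer, I. (1994) ``On Sparse Approximations to Randomized Strategies and Convex Combinations,'' \emph{Linear Algebra and its Applications} 199, 339--355.

\bibitem{anb} Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., and Wu, H. (2015) ``Large Supports are Required for Well-Supported Nash Equilibria,'' arXiv:1504.03602.

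\bibitem{bab} Babichenko, Y. (2013) ``Small Support Approximate Equilibria in Large Games,'' arXiv:1305.2432.

\bibitem{bbp} Babichenko, Y., Barman, S., and Peretz, R. (2017) ``Empirical Distribution of Equilibrium Play and Its Testing Application,'' \emph{Mathematics of Operations Research} 42, 15--29.

\bibitem{barman} Barman, S. (2014) ``Approximating Nash Equilibria and Dense Subgraphs via an Approximate Version of Carath\'eodory's Theorem,'' arXiv:1406.2296.

\bibitem{cep} Colomboni, R., Esposito, E., and Paudice, A. (2023) ``An Improved Uniform Convergence Bound with Fat-Shattering Dimension,'' arXiv:2307.06644.

\bibitem{ddfg} Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. (2024) ``From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces,'' \emph{Proceedings of the 56th Annual ACM Symposium on Theory of Computing}.

\bibitem{erdos} Erd\H{o}s, P. (1963) ``On a Problem in Graph Theory,'' \emph{Mathematical Gazette} 47, 220--223.

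\bibitem{fns} Feder, T., Nazerzadeh, H., and Saberi, A. (2007) ``Approximating Nash Equilibria Using Small-Support Strategies,'' \emph{Proceedings of the 8th ACM Conference on Electronic Commerce}, pp. 352--354.

\bibitem{hoeffding} Hoeffding, W. (1963) ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem{kls} Kearns, M. J., Littman, M. L., and Singh, S. P. (2001) ``Graphical Models for Game Theory,'' \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, pp. 253--260.

\bibitem{levy} Levy, Y. J. (2022) ``Uniformly Supported Approximate Equilibria in Families of Games,'' \emph{Journal of Mathematical Economics} 98, 102571.

\bibitem{lmm} Lipton, R. J., Markakis, E., and Mehta, A. (2003) ``Playing Large Games Using Simple Strategies,'' \emph{Proceedings of the 4th ACM Conference on Electronic Commerce}, pp. 36--41.

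\bibitem{ly} Lipton, R. J. and Young, N. E. (1994) ``Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory,'' \emph{Proceedings of the 26th Annual ACM Symposium on Theory of Computing}, pp. 734--740.

\bibitem{my} Moran, S. and Yehudayoff, A. (2016) ``Sample Compression Schemes for VC Classes,'' \emph{Journal of the ACM} 63; arXiv:1503.06960.

\bibitem{pr} Peng, B. and Rubinstein, A. (2024) ``Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria,'' \emph{Proceedings of the 56th Annual ACM Symposium on Theory of Computing}.

\bibitem{rub} Rubinstein, A. (2016) ``Settling the Complexity of Computing Approximate Two-Player Nash Equilibria,'' \emph{Proceedings of the 57th IEEE Symposium on Foundations of Computer Science}; arXiv:1606.04550.

\end{thebibliography}
\end{document}
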